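\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{Polynomial-Time Guarantees on Bayes-Optimal Meta Learning\\ with Multi-Modal Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
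\maketitle

\begin{abstract}
We study the computational cost of learning to learn. \citet{goyal26} reach the Bayes risk by tuning Langevin Gradient Descent. They assume a strongly log-concave prior and an oracle for empirical risk minimization, and they leave multi-modal priors open. We give polynomial-time algorithms for such priors that work for every bounded input distribution. For linear regression, let the prior be an unknown mixture of $k$ Gaussians with a known common covariance. We learn a predictor within $\epsilon$ of the Bayes risk in time polynomial in $k$, the dimension, the number of examples per task, the signal-to-noise ratio and $1/\epsilon$. The modes need no separation and no lower bound on their weights. The design matrix may have any law with bounded rows, provided that the validation design is an independent copy of it. Without this independence, the problem is as hard as learning sparse parities with noise. For softmax classification with $k$ task types and weights of norm at most $B$, we prove a similar guarantee in time polynomial in $e^B$ and the other parameters. Both results follow from a general theorem: any mixture of sequence models whose next-token probabilities are ratios of linear functions of known features can be learned in polynomial time from pairs of sequences.
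\end{abstract}

\section{Introduction}
A learner that has seen many related tasks should need few examples to solve a new one. When tasks are drawn from a prior, the best it can do is to predict like a Bayesian who knows the prior \citep{baxter97}. A basic question about learning to learn is whether this Bayes optimal predictor can be learned efficiently from past tasks.

\citet{goyal26} approach the question through hyperparameter tuning. Their Langevin Gradient Descent (LGD) algorithm approximates the Bayes optimal predictor when its regularizer matches the prior. They show that $\tilde O(dh/\epsilon^6)$ tasks suffice to tune $h$ hyperparameters of a model with $d$ parameters. Two assumptions limit this answer. First, the prior must be strongly log-concave. This excludes populations that contain several kinds of tasks, and the authors name multi-modal priors as a direction for future work. Second, the hyperparameters come from an oracle for a non-convex empirical risk minimization (ERM) problem, so the cost of meta-training is not bounded.

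For multi-modal priors, computation is the main difficulty. A task with a few examples does not reveal its mode, so tasks cannot be clustered. If the modes overlap, they cannot even be estimated accurately from polynomially many tasks. The known algorithms for such mixtures rely on Gaussian inputs, on moment conditions for the inputs, or on long tasks (Section \ref{sec:rw}).

In this work we give polynomial-time algorithms that need none of these. Formally, a regression task draws
\begin{align*}
w\sim\sum_{i=1}^k p_i\,\mcN(\mu_i,\Sigma),\qquad y\sim\mcN(Xw,\Id_n),\qquad y_v\sim\mcN(X_vw,\Id_n),
\end{align*}
where $X$ and $X_v$ are independent $n\times d$ matrices with a common law. This law, the weights $p_i$ and the means $\mu_i$ are unknown. From a set of such tasks, we want a rule that predicts $y_v$ from $(X_v,X,y)$ almost as well as the posterior mean.

Our algorithm does not estimate the modes. It learns a short list of features of a task whose span nearly contains the posterior probabilities of the modes. Two observations make this possible. First, the training and validation sets give two views of the same mode. Their cross-moment matrix has low rank, so any list of features can be compressed with little loss. Second, Bayes' rule can be written as a linear system for the posterior. We do not know its coefficients, but we know a space of functions that contains them. This is enough to track a span that contains the iterates of gradient descent on the system.

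We collect background in Section \ref{sec:bckg} and formalize the setting in Section \ref{sec:setting}. Section \ref{sec:cgd} introduces the algorithm and proves the general theorem. Section \ref{sec:guarantees} applies it to regression and classification, and Section \ref{sec:hard} gives the hardness result.

\subsection{Summary of Contributions and Technical Novelty}
\begin{enumerate}[leftmargin=*]
\item \textbf{Bayes Optimality for Regression.} Theorem \ref{thm:reg} learns a predictor with excess risk $\epsilon$ from $\poly(k,d,n,B,1/\epsilon)$ tasks in polynomial time, where $B$ bounds the scale of the prior. It holds for every $n\ge1$ and every law of the design with bounded rows. The rows may be dependent, discrete or degenerate. The modes may have any common width, from point masses to Gaussians that overlap heavily. To our knowledge, no polynomial-time algorithm was known for general inputs, even for $\Sigma=0$ and $n=1$.
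\item \textbf{Bayes Optimality for Classification.} Theorem \ref{thm:class} gives excess log loss $\epsilon$ for softmax classification with $m$ classes and a prior on $k$ points. It takes time $\poly(k,d,m,n,e^B,1/\epsilon)$ and again holds for every bounded input distribution.
\item \textbf{Learning Sequential Mixtures from Pairs.} Theorem \ref{thm:main} learns any mixture of sequence models whose next-token probabilities are ratios of linear functions of known features. The features may depend on an arbitrary context and on the entire past. Mixtures of Markov chains are a special case.
\item \textbf{Proposed Algorithm.} The natural method applies Bayes' rule one token at a time and compresses after each step. In that analysis, each step can multiply the error by a polynomial factor. Our Compressed Gradient Descent (Algorithm \ref{alg:cgd}) solves the equations for all tokens at once. Its steps are non-expansive, so compression errors only add. We pay for the conditioning of the system once, and a martingale argument shows that it is polynomial on most sequences (Proposition \ref{prop:hybrid}).
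\item \textbf{Hardness for Dependent Designs.} Proposition \ref{prop:hard} shows that the independence of $X$ and $X_v$ cannot be dropped, unless noisy parities of logarithmic size can be learned in polynomial time.
\end{enumerate}

\subsection{Related Work}\label{sec:rw}
The analysis of \citet{goyal26} belongs to data-driven algorithm design \citep{balcan20,balcan23}, which bounds the number of tasks that ERM needs. Their priors and ours form incomparable classes. They allow one mode of general log-concave shape, while we allow many modes of Gaussian shape.

Meta learning with a prior on $k$ regression vectors was studied by \citet{kong20a}. Their algorithm needs separated vectors, isotropic sub-Gaussian inputs, and some tasks with about $\sqrt k$ examples. For Gaussian inputs, \citet{kong20b} reduce the task length to logarithmic at quasi-polynomial cost. \citet{jain24} allow more general inputs under moment conditions, again with some long tasks. The same priors are a standard model of in-context learning \citep{raventos23}, and \citet{pathak24} show that transformers can represent the Bayes optimal predictor for them.

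With a single example per task, the model becomes a mixture of linear regressions. For standard Gaussian inputs, work of \citet{chen20} and \citet{dk20,dk24} led to the recent polynomial-time algorithm of \citet{cao27}. Their result is incomparable to ours. It needs only one example per task and allows any noise level. We need two examples, but we allow any bounded input distribution, any task length and continuous modes. When the design is the identity, the data form a Gaussian location mixture. For algorithms in that case, see \citet{dk20,dk24}, \citet{gatmiry24} and \citet{tuan26}.

For general sequence models, some access beyond single samples appears necessary. Learning mixtures of product distributions is already as hard as learning decision trees \citep{fos08}. \citet{kakade23} and \citet{liu25} learn hidden Markov models and low-rank sequence models from queries for the continuation of a chosen prefix. We use only passive pairs.

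Several of our tools have precedents. Alternating tensor products with low-rank projections is the idea behind the implicit moment tensors of \citet{liu22} and \citet{dk24}. That two conditionally independent views expose the posterior to linear methods goes back to \citet{ando07}; see also \citet{tosh21}. Our interpolation between data and model is a hybrid argument \citep{yao82}, and it resembles telescoping density-ratio estimation \citep{rhodes20}. The last step for regression is a boosting loop in the style of \citet{hebert18}.

\section{Background}\label{sec:bckg}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\op$ for the operator norm, and $\|F\|_\nu=(\E_\nu|F|^2)^{1/2}$ for a scalar or vector-valued function $F$.

\subsection{Mean Estimation and Feature Maps}
Every estimate in this paper is an average over fresh samples, controlled by the following bound. For matrices we apply it in the Frobenius norm, which dominates the operator norm.
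\begin{lemma}[Chebyshev's inequality]\label{lem:cheb}
Let $Z_1,\dots,Z_T$ be i.i.d.\ in a Hilbert space, with $\E|Z_1|^2\le V$. With probability $\ge1-\beta$, their average is within $\sqrt{V/(T\beta)}$ of $\E Z_1$.
\end{lemma}

Let $\nu$ be a probability measure on $\Omega$. A feature map $\phi:\Omega\to\R^K$ is \emph{normalized} if $\E_\nu[\phi\phi^\intercal]\preceq\Id$. We set $\Pi_\phi F=\ip{\E_\nu[F\phi]}{\phi}$, and we apply $\Pi_\phi$ to vector-valued functions entry by entry.
\begin{lemma}\label{lem:bessel}
If $\phi$ is normalized, then $\|\ip a\phi\|_\nu\le|a|$, $\;|\E_\nu[F\phi]|\le\|F\|_\nu$, and $\|F-\Pi_\phi F\|_\nu\le\|F\|_\nu$.
\end{lemma}
\begin{proof}
The map $U:a\mapsto\ip a\phi$ has norm at most $1$. Its adjoint is $F\mapsto\E_\nu[F\phi]$, and $0\preceq\Pi_\phi=UU^*\preceq\Id$.
\end{proof}

\subsection{Total Variation and Gaussian Splitting}
\begin{lemma}\label{lem:tv}
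Let $P,R$ be laws of $h$, with pointwise minimum $P\wedge R$. Extend them to laws $P',R'$ of $(h,z)$ by kernels $q,r$. Then
\[
\TV(P',R')\le\TV(P,R)+\int\TV\big(q(\cdot\mid h),r(\cdot\mid h)\big)\,d(P\wedge R)(h).
\]
\end{lemma}
\begin{proof}
Couple the two copies of $h$ maximally. When they agree, couple the two copies of $z$ maximally.
\end{proof}

\begin{lemma}\label{lem:split}
Let $V\sim\mcN(F,\sigma^2)$. Let $\gamma_1,\dots,\gamma_D$ be standard Gaussians with average $\bar\gamma$, independent of each other and of $V$. Then the $D$ \emph{pieces} $V/(\sigma\sqrt D)+\gamma_j-\bar\gamma$ are i.i.d.\ with law $\mcN(F/(\sigma\sqrt D),1)$, and their sum is $\sqrt DV/\sigma$.
\end{lemma}
\begin{proof}
The pieces are jointly Gaussian with covariance $\frac1D\one\one^\intercal+(\Id-\frac1D\one\one^\intercal)=\Id$.
\end{proof}

\section{Problem Setting and Notation}\label{sec:setting}
As in \citet{goyal26}, a task is a quadruple $(X,y,X_v,y_v)$ with $n$ training and $n_v$ validation examples. Its parameter $w$ is drawn from a prior $\pi$, independently of $(X,X_v)$. The meta learner receives i.i.d.\ tasks and returns a possibly randomized estimator $\hat f_v(X_v,X,y)$. The risk $B_\pi(\hat f_v)$ is the expected loss per validation example on a new task. We write $\hat f_v^{opt}$ for the estimator that minimizes it. We consider two settings, each with a known bound $B\ge1$.

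\begin{assumption}[Regression]\label{ass:reg}
The matrices $X,X_v\in\R^{n\times d}$ are independent, have the same law, and have rows of norm at most $1$. The prior is $\pi=\sum_{i=1}^kp_i\mcN(\mu_i,\Sigma)$, where $|\mu_i|\le B$ and $0\preceq\Sigma\preceq B^2\Id$ is known. The outputs are $y=Xw+\xi$ and $y_v=X_vw+\xi_v$, with independent standard Gaussian noise. The loss is the squared loss.
\end{assumption}

\begin{assumption}[Classification]\label{ass:class}
The rows of $X$ and $X_v$ are i.i.d.\ in the unit ball of $\R^d$, and $n_v\ge n+2$. The prior is supported on $k$ tuples $(w_{i,1},\dots,w_{i,m})$ of vectors of norm at most $B$. Under the $i$th tuple, each input $x$ independently receives label $j\in[m]$ with probability proportional to $e^{\ip{w_{i,j}}x}$. The loss is the log loss.
\end{assumption}

We reduce both settings to the following one. A \emph{sequential mixture} draws a type $I\in[k]$ with $\Pr(I=i)=p_i>0$, and an independent \emph{context} $x$ from an arbitrary distribution. It then draws tokens $z_1,\dots,z_N\in[m]$. We write $h_j=(x,z_1,\dots,z_j)$ for the history and
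\[
q_i(h_j)=\Pr(z_j\mid h_{j-1},I=i).
\]
Let $P_j$ be the law of $h_j$ and let $P=P_N$. A \emph{pair} consists of two full histories, contexts included, that are i.i.d.\ given a common type. The type is not observed. A \emph{sequential model} is specified by known conditional probabilities $r(h_j)$ of $z_j$ given $h_{j-1}$. Together with the true law of the context, it defines laws $R_j$ of $h_j$, and we write $R=R_N$.

\begin{definition}\label{def:rational}
Let $M\ge1$ and $0\le\zeta\le1$. Let $\psi$ be a known map from histories to $\R^s$ with $|\psi|\le M$. The mixture is \emph{$(M,\zeta)$-rational} if there are vectors $a_i,b_i$ of norm at most $M$ such that
\[
\ip{b_i}{\psi(h_j)}\ge1\qquad\text{and}\qquad\big|\ip{b_i}{\psi(h_j)}\,q_i(h_j)-\ip{a_i}{\psi(h_j)}\big|\le\zeta
\]
for all $i\in[k]$, all $j\in[N]$, all tokens, and all contexts outside a set of probability at most $\zeta$.
\end{definition}

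The learner knows $k$, $M$ and $\psi$. It does not know $p_i$, $a_i$, $b_i$ or the law of the context. Running time counts operations on real numbers. Gaussian sampling, elementary functions, symmetric eigendecomposition and the evaluation of $\psi$ are primitives of polynomial cost. The degree of every polynomial below is an absolute constant. All accuracy parameters and failure probabilities lie in $(0,1/2)$.

\section{Compressed Gradient Descent}\label{sec:cgd}
We begin in an abstract setting. A hidden label $\ell\in[K]$ is drawn, and we observe two points $\omega,\omega'\in\Omega$ that are i.i.d.\ given $\ell$. Let $\nu$ be the law of $\omega$. Let $\rho(\omega)\in\R^K$ be the posterior, with entries $\rho_\ell(\omega)=\Pr(\ell\mid\omega)$. Algorithm \ref{alg:compress} reduces any feature map to $K$ features. Algorithm \ref{alg:cgd} alternates this reduction with taking products.

\begin{algorithm}[ht]
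\caption{Compress}\label{alg:compress}
\begin{algorithmic}[1]
\REQUIRE Features $\Psi$, bound $M$, accuracy $\kappa$, and access to pairs $(\omega,\omega')$.
\STATE $\bar\Psi\gets\Psi\cdot\one\{|\Psi|\le M/\kappa\}$ and $\alpha\gets\kappa^2/(3M^2)$
\STATE $\hat S\gets2\alpha\Id+{}$the empirical mean of $\bar\Psi\bar\Psi^\intercal$, and $\chi\gets\hat S^{-1/2}\bar\Psi$
\STATE $\hat Q\gets$ the symmetric part of the empirical mean of $\chi(\omega)\chi(\omega')^\intercal$
\STATE $U\gets$ the top $K$ orthonormal eigenvectors of $\hat Q$, padded with zero columns if needed
\STATE \textbf{return} $\phi=U^\intercal\chi$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Compressed Gradient Descent}\label{alg:cgd}
\begin{algorithmic}[1]
\REQUIRE Features $\psi$, number of rounds $T_0$, and access to pairs $(\omega,\omega')$.
\STATE $\phi_0\gets0$
\FOR{$t=0$ \textbf{to} $T_0-1$}
\STATE $\phi_{t+1}\gets\mathrm{Compress}\big((1,\psi)\otimes(1,\psi)\otimes(1,\phi_t)\big)$
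\ENDFOR
\STATE \textbf{return} $\phi_t$ for a uniformly random $t\in\{0,\dots,T_0-1\}$
\end{algorithmic}
\end{algorithm}

The following lemma shows that compression costs only an additive error.

\begin{lemma}\label{lem:compress}
Let $\Psi:\Omega\to\R^s$ satisfy $\|\Psi\|_\nu\le M$. With $\poly(K,s,M,1/\kappa,1/\beta)$ pairs and time, and with probability $\ge1-\beta$, Algorithm \ref{alg:compress} returns a normalized $\phi:\Omega\to\R^K$ such that
\[
\|\rho_\ell-\Pi_\phi\rho_\ell\|_\nu\le\|\rho_\ell-\ip a\Psi\|_\nu+3\kappa\qquad\text{for all $\ell\in[K]$ and all $|a|\le M$.}
\]
\end{lemma}
\begin{proof}
The truncation affects a set of measure at most $\kappa^2$, and $0\le\rho_\ell\le1$. Hence
\begin{equation}\label{eq:c1}
\|\rho_\ell-\ip a{\bar\Psi}\|_\nu\le\|\rho_\ell-\ip a\Psi\|_\nu+\kappa.
\end{equation}

Let $S=\E[\bar\Psi\bar\Psi^\intercal]$. Since $\bar\Psi$ is bounded, Lemma \ref{lem:cheb} lets us assume $S+\alpha\Id\preceq\hat S\preceq S+3\alpha\Id$. Then $\chi$ and $\phi$ are normalized. We have $\Pi_\chi\rho_\ell=\ip{a^*}{\bar\Psi}$ for $a^*=\hat S^{-1}\E[\rho_\ell\bar\Psi]$. This vector minimizes $\|\rho_\ell-\ip a{\bar\Psi}\|_\nu^2+a^\intercal(\hat S-S)a$. The second term is non-negative, and it is at most $3\alpha M^2=\kappa^2$ when $|a|\le M$. Therefore
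\begin{equation}\label{eq:c2}
\|\rho_\ell-\Pi_\chi\rho_\ell\|_\nu\le\|\rho_\ell-\ip a{\bar\Psi}\|_\nu+\kappa.
\end{equation}

Let $u_\ell=\E[\rho_\ell\chi]=\Pr(\ell)\,\E[\chi\mid\ell]$. By conditional independence,
\[
Q:=\E[\chi(\omega)\chi(\omega')^\intercal]=\sum_{\ell:\Pr(\ell)>0}\frac{u_\ell u_\ell^\intercal}{\Pr(\ell)}.
\]
Thus $Q$ has rank at most $K$, and $Q\succeq u_\ell u_\ell^\intercal$ for each $\ell$. Since $|\chi|\le M/(\kappa\sqrt\alpha)$, we may assume $\|\hat Q-Q\|_\op\le\kappa^2/2$. By Weyl's inequality, every eigenvalue of $\hat Q$ after the top $K$ is at most $\kappa^2/2$. So every unit vector $v$ orthogonal to the columns of $U$ satisfies $\ip v{u_\ell}^2\le v^\intercal Qv\le\kappa^2$. Lemma \ref{lem:bessel} now gives
\begin{equation}\label{eq:c3}
\|\Pi_\chi\rho_\ell-\Pi_\phi\rho_\ell\|_\nu=\|\ip{(\Id-UU^\intercal)u_\ell}\chi\|_\nu\le\kappa.
\end{equation}
The result follows from \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c3}.
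\end{proof}

Suppose now that the posterior satisfies a linear system whose coefficients lie in the span of $\psi$. The next theorem shows that Algorithm \ref{alg:cgd} nearly solves this system, although it never sees the coefficients.

\begin{theorem}\label{thm:cgd}
Let $\psi:\Omega\to\R^s$ satisfy $|\psi|\le M$, where $M\ge1$, and put $H=(K+1)M^2$. Let $A(\omega)$ be a $(K+1)\times K$ matrix, each entry of which has the form $\ip a{\psi(\omega)}$ with $|a|\le M$. Suppose that for a fixed vector $e$ with $|e|\le1$,
\[
\|A\rho-e\|_\nu\le\zeta_0:=\frac{\beta\delta^2}{10H^2}.
\]
With $\poly(K,s,M,1/\delta,1/\beta)$ pairs and time, and with probability $\ge1-\beta$, Algorithm \ref{alg:cgd} returns a normalized $\phi:\Omega\to\R^K$ such that
\[
\|A(\Pi_\phi\rho-\rho)\|_\nu\le\delta.
\]
The vector $\phi(\omega)$ can be computed from $\psi(\omega)$ in polynomial time.
\end{theorem}
\begin{proof}
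Take $T_0=\lceil1/\zeta_0\rceil$. Run each compression with bound $3(1+M^2)\sqrt{K+1}$, accuracy $\kappa=\zeta_0/(3\sqrt K)$ and failure probability $\beta/(2T_0)$. The bound dominates the norm of the input features whenever $\phi_t$ is normalized. So with probability $\ge1-\beta/2$ all compressions succeed, and we assume that they do.

Let $g_t=\Pi_{\phi_t}\rho$ and $v_t=g_t-\rho$. Since $|\rho|\le1$, Lemma \ref{lem:bessel} gives $\|v_t\|_\nu\le1$. For the analysis only, consider the gradient step
\[
\tilde g=g_t-\eta A^\intercal(Ag_t-e),\qquad\eta=H^{-2}.
\]
Each entry of $g_t$ is a linear function of $\phi_t$ with coefficients of norm at most $1$. Hence each entry of $\tilde g$ is a linear function of $(1,\psi)\otimes(1,\psi)\otimes(1,\phi_t)$, with coefficients of norm at most
\[
1+\eta(K+1)(KM^2+M)\le3.
\]
We apply Lemma \ref{lem:compress} to each entry. Since $\|A(\omega)\|_\op\le H$ and $\eta H\le1$, this gives
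\[
\|v_{t+1}\|_\nu\le\|\tilde g-\rho\|_\nu+\zeta_0\le\|(\Id-\eta A^\intercal A)v_t\|_\nu+2\zeta_0.
\]
At every point, $|(\Id-\eta A^\intercal A)v|^2\le|v|^2-\eta|Av|^2$. In particular, the first and last norms in the display are both at most $1$. The difference of their squares is then at most $4\zeta_0$, so
\[
\|v_{t+1}\|_\nu^2\le\|v_t\|_\nu^2-\eta\|Av_t\|_\nu^2+4\zeta_0.
\]
Summing over $t$ gives $\frac1{T_0}\sum_{t<T_0}\|Av_t\|_\nu^2\le5H^2\zeta_0=\beta\delta^2/2$. By Markov's inequality, a random $t$ has $\|Av_t\|_\nu\le\delta$ with probability $\ge1-\beta/2$.

Finally, $\phi_{t+1}(\omega)$ is obtained from $\psi(\omega)$ and $\phi_t(\omega)$ by a tensor product, a threshold and a matrix multiplication. The cost of evaluation is therefore linear in the number of rounds.
\end{proof}

\subsection{Bayes' Rule as a Linear System}
We return to sequential mixtures. Fix any sequential model $R$, which need not be close to $P$. Given a pair, draw $J$ uniformly from $\{0,\dots,N\}$. In each of the two histories, keep the context and the first $J$ tokens, and redraw the remaining tokens from $R$. We do this independently for the two histories, and we call the results $\omega,\omega'$ \emph{hybrids}.

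The hybrids are i.i.d.\ given the label $\ell=(I,J)$, which takes $K=k(N+1)$ values. Their law $\nu$ satisfies $R\le(N+1)\nu$ and $P\le(N+1)\nu$, because $J=0$ produces $R$ and $J=N$ produces $P$. The posterior of the label at $\omega=h_N$ is
\begin{equation}\label{eq:post}
\rho_{ij}(\omega)\;\propto\;p_i\prod_{l\le j}q_i(h_l)\prod_{l>j}r(h_l).
\end{equation}

\begin{proposition}\label{prop:hybrid}
There is an absolute constant $C_1$ with the following property. Suppose that the mixture is $(M,\zeta)$-rational with $\zeta\le(\delta\beta/(kmNM))^{C_1}$. With $\poly(k,m,N,M,s,1/\delta,1/\beta)$ pairs, operations and evaluations of $r$, we can find with probability $\ge1-\beta$ a normalized $\phi:\Omega\to\R^K$ such that
\[
R\Big(\max_{i,j}|\Pi_\phi\rho_{ij}-\rho_{ij}|>\delta\Big)\le\delta.
\]
The vector $\phi(h_N)$ can be computed in polynomial time from the values $\psi(h_j)$ and $r(h_j)$ for $j\in[N]$.
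\end{proposition}
\begin{proof}
Consider the following $K+1$ equations in an unknown $u\in\R^K$:
\begin{align}
r(h_j)\ip{b_i}{\psi(h_j)}\,u_{ij}-\ip{a_i}{\psi(h_j)}\,u_{i,j-1}&=0&&(i\in[k],\ j\in[N]),\label{eq:s1}\\
u_{i0}-p_i\textstyle\sum_{i'}u_{i'0}&=0&&(i\in[k]),\label{eq:s2}\\
\textstyle\sum_{i,j}u_{ij}&=1.\label{eq:s3}
\end{align}
Write them as $A(\omega)u=e$. The entries of $A$ are linear in the known features $\big(1,(\psi(h_j),r(h_j)\psi(h_j))_{j\in[N]}\big)$. These features have norm at most $M\sqrt{2N+1}$, and the coefficients have norm at most $M$.

By \eqref{eq:post}, the posterior satisfies \eqref{eq:s2} and \eqref{eq:s3} exactly, and $r(h_j)\rho_{ij}=q_i(h_j)\rho_{i,j-1}$. Its residual in \eqref{eq:s1} is therefore $(\ip{b_i}\psi q_i-\ip{a_i}\psi)\rho_{i,j-1}$. So $|A\rho-e|\le\zeta$ on the good contexts of Definition \ref{def:rational}, and $|A\rho-e|\le2M^2$ on the others. This gives $\|A\rho-e\|_\nu\le3M^2\sqrt\zeta$.

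Put $\Gamma=4(kN^2+mN)/\delta$ and $\delta_1=\delta^2/(12K^3\Gamma^2)$. For $C_1$ large enough, $\zeta\le\delta_1$ and Theorem \ref{thm:cgd} applies with accuracy $\delta_1$. It returns $\phi$ such that $v=\Pi_\phi\rho-\rho$ satisfies $\|Av\|_\nu\le\delta_1$. Since $\|v\|_\nu\le1$, the function $\tau=|Av|+\zeta|v|$ satisfies
\begin{equation}\label{eq:tau}
\E_R[\tau]\le(N+1)\|\tau\|_\nu\le2K\delta_1.
\end{equation}

It remains to bound $v$ in terms of $\tau$. For $0\le j\le j'\le N$, let
\[
W_i(j,j')=\prod_{j<l\le j'}\frac{q_i(h_l)}{r(h_l)}.
\]
Under $R$, this is a non-negative supermartingale in $j'$ that starts at $1$. So it exceeds $\Gamma$ with probability at most $1/\Gamma$. Also, $R(r(h_j)<1/\Gamma)\le m/\Gamma$ for each $j$. By a union bound, the following hold together with $R$-probability $\ge1-\delta/2$: the context is good, every $W_i(j,j')$ is at most $\Gamma$, and every $r(h_j)$ is at least $1/\Gamma$.

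Fix such a history. Dividing the rows \eqref{eq:s1} of $Av$ by $\ip{b_i}\psi\ge1$ gives $|r(h_j)v_{ij}-q_i(h_j)v_{i,j-1}|\le\tau$. Hence $|v_{ij}-W_i(j-1,j)v_{i,j-1}|\le\Gamma\tau$. Unrolling this recursion,
\[
|v_{ij}-W_i(0,j)v_{i0}|\le\sum_{l=1}^jW_i(l,j)\,\Gamma\tau\le N\Gamma^2\tau.
\]
Let $\bar v=\sum_iv_{i0}$. The rows \eqref{eq:s2} give $|v_{i0}-p_i\bar v|\le\tau$, and so
\begin{equation}\label{eq:unroll}
|v_{ij}-p_iW_i(0,j)\bar v|\le K\Gamma^2\tau.
\end{equation}
Row \eqref{eq:s3} gives $|\sum_{i,j}v_{ij}|\le\tau$. Summing \eqref{eq:unroll} over $(i,j)$, we obtain
\[
|\bar v|\sum_{i,j}p_iW_i(0,j)\le(1+K^2\Gamma^2)\tau.
\]
The terms of this sum are non-negative, so the bound holds for each of them. Substituting into \eqref{eq:unroll} gives $|v_{ij}|\le3K^2\Gamma^2\tau$ for all $i,j$. By \eqref{eq:tau} and Markov's inequality, this bound exceeds $\delta$ with $R$-probability at most $6K^3\Gamma^2\delta_1/\delta=\delta/2$.
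\end{proof}

\subsection{Learning Sequential Mixtures}
The accuracy in Proposition \ref{prop:hybrid} does not depend on how well $R$ fits the data. We can therefore extend $R$ one token at a time without amplifying earlier errors. Define the rescaled posterior of the type,
\[
\lambda_i(h_N)=\frac{\Pr(I=i\mid h_N)}{\sqrt{p_i}}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Suppose that a sequential mixture is $(M,\zeta)$-rational with $\zeta\le(\delta\beta/(kmNM))^{C_0}$. With $\poly(k,m,N,M,s,1/\delta,1/\beta)$ pairs and time, we can find with probability $\ge1-\beta$:
\begin{enumerate}[label=(\alph*)]
\item a sequential model $R$ with $\TV(P,R)\le\delta$;
\item a map $\Phi$ into $\R^{k(N+1)}$ with $\E_P|\Phi|^2\le k(N+1)^3$, for which there exist vectors $|c_i|\le1$ with
\[
P\Big(\max_i|\lambda_i-\ip{c_i}\Phi|>\delta\Big)\le\delta.
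\]
\end{enumerate}
The map $\Phi$ and the conditional probabilities of $R$ can be evaluated in polynomial time.
\end{theorem}
The condition on $\zeta$ does not involve the number of features $s$. Both applications rely on this.

\begin{proof}
We call Proposition \ref{prop:hybrid} $N+1$ times and estimate $2N$ means. Each of these steps is given failure probability $\beta/(3N+1)$, and we assume that all succeed.

\emph{Part (a).} Let $\theta=\delta/(mN(2N+4))$. We start from $R_0=P_0$. Suppose that $R_{t-1}$ has been built. Extend it by a uniform token to a model $R'$, and form hybrids of $R'$ with the mixture truncated to $t$ tokens. Let $\bar\rho_j=\sum_i\rho_{ij}$ be the posterior of $J$. By \eqref{eq:post},
\begin{equation}\label{eq:next}
\bar\rho_t(h_t)/m=P(z_t\mid h_{t-1})\,\bar\rho_{t-1}(h_t).
\end{equation}
Apply Proposition \ref{prop:hybrid} with accuracy $\theta^2/(2k)$ to get $\phi$. We chose $J$ ourselves, so we can estimate the coefficient vector $\E[\bar\rho_j\phi]=\E[\one\{J=j\}\phi]$ of $\Pi_\phi\bar\rho_j$ to any inverse polynomial accuracy. By Lemma \ref{lem:bessel} and Markov's inequality, this gives known functions $\hat\rho_{t-1},\hat\rho_t$ that are within $\theta^2$ of $\bar\rho_{t-1},\bar\rho_t$, except with $R'$-probability $\theta$. We define the law of the next token under $R_t$ as the Euclidean projection onto the simplex of the vector
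\[
\tilde r(z)=\frac{\hat\rho_t(h_{t-1},z)}{m\max\{\hat\rho_{t-1}(h_{t-1},z),\theta\}},\qquad z\in[m].
\]

Call $h_t$ bad if one of the two approximations fails at $h_t$, or if $\bar\rho_{t-1}(h_t)<2\theta$. Given $J=t-1$, the hybrid consists of a draw from $P_{t-1}$ and a uniform token. Moreover,
\[
\Pr(\bar\rho_{t-1}<2\theta\mid J=t-1)=(t+1)\,\E_\nu\big[\bar\rho_{t-1}\one\{\bar\rho_{t-1}<2\theta\}\big]\le2(N+1)\theta.
\]
Hence the set of $h_{t-1}$ that have a bad extension has $(P_{t-1}\wedge R_{t-1})$-measure at most $m(2N+3)\theta$. For any other $h_{t-1}$ and every $z$, we have $\hat\rho_{t-1}\ge\theta$, and \eqref{eq:next} gives $|\tilde r(z)-P(z\mid h_{t-1})|\le2\theta^2/\theta=2\theta$. Projection does not increase the Euclidean error, so the total variation error of the next token is at most $m\theta$. By Lemma \ref{lem:tv},
\[
\TV(P_t,R_t)\le\TV(P_{t-1},R_{t-1})+m(2N+4)\theta.
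\]
After $N$ steps, $\TV(P,R)\le\delta$.

Evaluating the $t$th conditional law at $h_{t-1}$ uses the earlier conditionals only at prefixes of $h_{t-1}$. We compute these once, in order, and store them. So evaluating $R$ and sampling from it take polynomial time.

\emph{Part (b).} Define $\delta_1$ by $(4N+6)\sqrt{\delta_1}=\delta^3/(2k)$. Run part (a) with accuracy $\delta_1$. Then apply Proposition \ref{prop:hybrid} to the resulting $R$, also with accuracy $\delta_1$. Given any value of $J$, the law of the hybrid is within $\delta_1$ of $R$. So $\TV(P,\nu)\le2\delta_1$, and
\[
\E_P\Big|\frac{dP}{d\nu}-1\Big|\le(N+1)\,\E_\nu\Big|\frac{dP}{d\nu}-1\Big|\le4(N+1)\delta_1.
\]
By Bayes' rule, $(N+1)\rho_{iN}=\sqrt{p_i}\,\lambda_i\,\frac{dP}{d\nu}$, and $\sqrt{p_i}\lambda_i\le1$. The approximation in Proposition \ref{prop:hybrid} fails with $P$-probability at most $2\delta_1$. By Markov's inequality, $|dP/d\nu-1|>\sqrt{\delta_1}$ has $P$-probability at most $4(N+1)\sqrt{\delta_1}$. Therefore, except with $P$-probability $\delta^3/(2k)$,
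\begin{equation}\label{eq:lam}
\big|(N+1)\Pi_\phi\rho_{iN}-\sqrt{p_i}\,\lambda_i\big|\le(N+1)\delta_1+\sqrt{\delta_1}\le\frac{\delta^3}{2k}\qquad\text{for all }i.
\end{equation}
Let $\Phi=\sqrt{N+1}\,\phi$. Then $\E_P|\Phi|^2\le(N+1)^2K=k(N+1)^3$.

If $\sqrt{p_i}\ge\delta^2/(2k)$, take $c_i=\sqrt{(N+1)/p_i}\;\E_\nu[\rho_{iN}\phi]$. Since $\E_\nu[\rho_{iN}^2]\le p_i/(N+1)$, Lemma \ref{lem:bessel} gives $|c_i|\le1$. Dividing \eqref{eq:lam} by $\sqrt{p_i}$ gives $|\lambda_i-\ip{c_i}\Phi|\le\delta$. For the other types take $c_i=0$. They satisfy $P(\lambda_i>\delta)\le\sqrt{p_i}/\delta\le\delta/(2k)$. A union bound finishes the proof.
\end{proof}

\begin{remark}[On other sequence models]
A mixture of $k$ Markov chains on $m$ states is $(m+1,0)$-rational. The features are a constant and the indicator vector of $(z_{j-1},z_j)$, with a dummy state $z_0$. So such a mixture can be learned in polynomial time from pairs of trajectories, with no assumption of separation or mixing. The same holds for Bayesian networks of constant in-degree that share a known topological order. Their graphs may be unknown and may depend on the type, since we can use one indicator for each node, candidate parent set and assignment.
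\end{remark}

\section{Generalization Guarantees}\label{sec:guarantees}
We now apply Theorem \ref{thm:main} to learn Bayes optimal predictors, first for regression and then for classification.

\subsection{Bayes Optimality for Regression}
When $\Sigma\ne0$, the training and validation sets are not independent given the mode, because they share $w$. We decouple them by adding noise, which halves the precision of each. At prediction time, we recover the full precision by multiplying the features of two half-precision copies of the training set.

\begin{theorem}\label{thm:reg}
Under Assumption \ref{ass:reg}, there is an algorithm that uses $\poly(k,d,n,B,1/\epsilon,1/\beta)$ tasks and time, and with probability $\ge1-\beta$ returns a polynomial-time estimator $\hat f_v$ with
\[
B_\pi(\hat f_v)-B_\pi(\hat f_v^{opt})\le\epsilon.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the Bayes optimal estimator.} Let $I$ be the mode of the task. Define
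\[
C_X=\Id+X\Sigma X^\intercal,\qquad V=C_X^{-1/2}y,\qquad F_i(X)=C_X^{-1/2}X\mu_i.
\]
Given $X$ and $I=i$, we have $V\sim\mcN(F_i(X),\Id)$, and $|F_i(X)|\le\sqrt nB$. Also define
\[
G=\Sigma X^\intercal C_X^{-1},\qquad\tilde X=X_v(\Id-GX),\qquad Y=y_v-X_vGy.
\]
Gaussian conditioning gives $\E[w\mid X,y,I]=\mu_I+G(y-X\mu_I)$. Hence $\E[Y\mid X,y,X_v,I]=\tilde X\mu_I$, and
\[
\hat f_v^{opt}=X_vGy+f^*,\qquad\text{where }f^*=\tilde X\,\E[\mu_I\mid X,V].
\]
The first term is known. For an estimator $X_vGy+\hat f$, the excess risk is $\frac1n\E|\hat f-f^*|^2$. With $L=2n^{3/2}B^3$ we have $\|\tilde X\|_\op\le L/B$, and so $|\tilde X\mu_i|\le L$.

We fix the parameters in the following order:
\begin{gather*}
\Lambda=\frac{2kdnB}{\epsilon\beta},\qquad D=\lceil\Lambda^4\rceil,\qquad N=nD,\qquad\frac1\Delta=\Big\lceil LnB\sqrt{44D/\epsilon}\Big\rceil,\\
\theta=\frac{\epsilon}{32L^2},\qquad\Gamma^2=\frac{2k(N+1)^3}\theta,\qquad\delta=\frac{\theta^2}{20k\Gamma^2},\qquad\kappa=\frac{\theta^2}{2k^2(N+1)dB}.
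\end{gather*}
All of them, and their inverses, are at most $\Lambda^{O(1)}$.

\emph{Step 2: a sequential mixture.} To \emph{round} a real number is to replace it by the nearest point of the alphabet $\Delta\mathbb Z\cap[-1/\Delta,1/\Delta]$, which has size $m=2\Delta^{-2}+1$. Consider the sequential mixture with context $X$ and the following $N$ tokens. Given $X$ and $I=i$, each row $l\in[n]$ contributes $D$ independent rounded draws from $\mcN(F_i(X)_l/\sqrt{2D},1)$.

Each task yields a pair from this mixture. Draw $w'\sim\mcN(0,\Sigma)$ and standard Gaussian vectors $\xi',\xi_v'$, and form
\[
C_X^{-1/2}(y+Xw'+\xi')\qquad\text{and}\qquad C_{X_v}^{-1/2}(y_v-X_vw'+\xi_v').
\]
Given $I$, the vectors $w+w'$ and $w-w'$ are independent with law $\mcN(\mu_I,2\Sigma)$. So given $(I,X,X_v)$, the two displayed vectors are independent, with laws $\mcN(F_I(X),2\Id)$ and $\mcN(F_I(X_v),2\Id)$. Split each coordinate into $D$ pieces by Lemma \ref{lem:split}, and round the pieces. Since $X$ and $X_v$ are i.i.d., the two resulting histories are i.i.d.\ given $I$.

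We now check Definition \ref{def:rational}. Let $\varphi_z(u)$ be the probability that a draw from $\mcN(u,1)$ rounds to $z$. Its $\alpha$th derivative is the integral, over an interval, of the $\alpha$th Hermite polynomial against the Gaussian density. By Cauchy--Schwarz, it is at most $\sqrt{\alpha!}$ in absolute value. So the Taylor coefficients $\varphi_{z,\alpha}$ at $0$ satisfy $|\varphi_{z,\alpha}|\le1/\sqrt{\alpha!}$, and the remainder after degree $\alpha_0$ is at most $|u|^{\alpha_0+1}$.

For a token from row $l$, the mean is $u=\ip{\bar x_l}{\bar\mu_i}$. Here $\bar x_l$ is the $l$th row of $C_X^{-1/2}X/\sqrt n$ and $\bar\mu_i=\sqrt{n/(2D)}\,\mu_i$. We have $|\bar x_l|\le1$ and $|\bar\mu_i|\le1/\Lambda$. Take
\[
\psi(h_j)=\big(1,(\varphi_{z_j,\alpha}\,\bar x_l^{\otimes\alpha})_{0\le\alpha\le\alpha_0}\big),\qquad a_i=\big(0,(\bar\mu_i^{\otimes\alpha})_{0\le\alpha\le\alpha_0}\big),\qquad b_i=(1,0).
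\]
All three have norm at most $2$, whatever the value of $\alpha_0$. So the mixture is $(2,\Lambda^{-\alpha_0-1})$-rational. With accuracy $\delta$ and failure probability $\beta/2$, Theorem \ref{thm:main} applies once $\zeta\le\Lambda^{-C}$, for an absolute constant $C$ that does not depend on $\alpha_0$. We take $\alpha_0=\lceil C\rceil$, so the number of features is polynomial in $d$. Let $\Phi$ and $c_i$ be as in part (b) of the theorem.

\emph{Step 3: two copies of the training set.} Given a task, split each coordinate of $V$ into $2D$ pieces and round them. Put the first $D$ pieces of each coordinate in a sequence $z^+$, and the others in a sequence $z^-$. Given $(X,I)$, these are independent token sequences of the mixture in Step 2. Let
\[
O=(X,X_v,z^+,z^-),\qquad f^\circ=\E[Y\mid O]=\E[f^*\mid O].
\]

Rounding loses little. Each piece has fourth moment at most $10$, so its mean squared rounding error is at most $11\Delta^2$. Each coordinate of $V$ is the sum of its pieces divided by $\sqrt{2D}$. The same formula applied to the rounded pieces gives a function $\hat V$ of $O$ with $\E|\hat V-V|^2\le22nD\Delta^2$. The Jacobian of $V\mapsto\E[\mu_I\mid X,V]$ is the posterior cross-covariance of $\mu_I$ and $F_I(X)$, whose norm is at most $\sqrt nB^2$. Since $f^\circ$ is the best approximation of $f^*$ by a function of $O$,
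\begin{equation}\label{eq:round}
\E|f^\circ-f^*|^2\le L^2nB^2\cdot22nD\Delta^2\le\epsilon/2.
\end{equation}

Write $\lambda_i^\pm=\lambda_i(X,z^\pm)$ and $Z=\sum_i\lambda_i^+\lambda_i^-$. By conditional independence, $\Pr(I=i\mid O)=\lambda_i^+\lambda_i^-/Z$. Therefore
\begin{equation}\label{eq:ratio}
Zf^\circ=\sum_i\lambda_i^+\lambda_i^-\,\tilde X\mu_i.
\end{equation}
Also, $Z$ equals the likelihood ratio $\Pr(z^+,z^-\mid X)/(\Pr(z^+\mid X)\Pr(z^-\mid X))$. Hence $\Pr(Z\le\theta)\le\theta$.

\emph{Step 4: fitting the ratio.} Let $\Phi^\pm=\Phi(X,z^\pm)$. Let $\mathcal E$ be the event that $|\Phi^+|\le\Gamma$ and $|\Phi^-|\le\Gamma$. Then $\Pr(\mathcal E^c)\le\theta$. Put $\chi=(\Phi^+\otimes\Phi^-)\one_{\mathcal E}$.

We build a function $\hat f$ of $O$ with $|\hat f|\le L$, starting from $\hat f=0$. A \emph{test} is a coordinate of $\chi$, multiplied either by a column of $\tilde X$ or by the current $\hat f$. Every test $t$ satisfies $|t|\le\Gamma^2L$. In each round we use fresh tasks to estimate
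\[
\E\ip{Y-\hat f}t=\E\ip{f^\circ-\hat f}t
\]
to within $\kappa/4$ for every test. This is possible by Lemma \ref{lem:cheb}, since $\E|Y|^2\le\Lambda^{O(1)}$. If all estimates are at most $3\kappa/4$ in absolute value, we stop. Otherwise we choose a test whose estimate is larger. We add $\pm\kappa t/(2\Gamma^4L^2)$ to $\hat f$, with the sign of the estimate, and project the result onto the ball of radius $L$.

Since $|f^\circ|\le L$, each update lowers $\E|f^\circ-\hat f|^2$ by at least $\kappa^2/(4\Gamma^4L^2)$. This quantity starts at no more than $L^2$, so there are polynomially many rounds. We give all the estimates a total failure probability of $\beta/2$. At the end, $|\E\ip{f^\circ-\hat f}t|\le\kappa$ for every test. The final $\hat f$ is evaluated by replaying the updates.

For the analysis, consider
\[
t^*=\sum_i\ip{c_i\otimes c_i}\chi\,(\tilde X\mu_i-\hat f).
\]
This is a linear combination of tests, and its coefficients have $\ell_1$ norm at most $2k^2(N+1)dB$. So $\E\ip{f^\circ-\hat f}{t^*}\le\theta^2$. Moreover, $|t^*|\le2k\Gamma^2L$ everywhere, and $t^*=0$ outside $\mathcal E$.

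Let $\mathcal G$ be the event that $|\lambda_i^\pm-\ip{c_i}{\Phi^\pm}|\le\delta$ for all $i$ and both signs. Then $\Pr(\mathcal G^c)\le2\delta$. On $\mathcal E\cap\mathcal G$ we have $|\ip{c_i\otimes c_i}\chi-\lambda_i^+\lambda_i^-|\le3\Gamma\delta$. By \eqref{eq:ratio}, it follows that $|t^*-Z(f^\circ-\hat f)|\le6k\Gamma L\delta$ there. Therefore
\[
\E\big[\one_{\mathcal E\cap\mathcal G}\,Z\,|f^\circ-\hat f|^2\big]\le\theta^2+12k\Gamma L^2\delta+8k\Gamma^2L^2\delta\le2L^2\theta^2.
\]
The event $\mathcal E\cap\mathcal G\cap\{Z>\theta\}$ has probability at least $1-3\theta$, and $|f^\circ-\hat f|\le2L$. Hence
\[
\E|f^\circ-\hat f|^2\le2L^2\theta+12L^2\theta\le\epsilon/2.
\]
Finally, $\E|\hat f-f^*|^2=\E|\hat f-f^\circ|^2+\E|f^\circ-f^*|^2\le\epsilon$ by \eqref{eq:round}. The estimator $\hat f_v=X_vGy+\hat f$ thus has the stated risk.
\end{proof}

\begin{remark}[On tuning the width of the modes]
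Suppose that $\Sigma=\sigma_0^2\Id$ with $\sigma_0\le B$ unknown. Changing $\sigma_0^2$ by $\gamma$ changes the law of a task by $O(n\gamma)$ in total variation. The algorithm reads polynomially many tasks, and the losses of the estimators involved have polynomially bounded second moments. So on a fine enough grid of polynomial size, the point nearest to $\sigma_0^2$ gives excess risk $2\epsilon$ with probability $\ge1-2\beta$. We can run the algorithm at every grid point and select the best estimator on fresh tasks.
\end{remark}

\subsection{Bayes Optimality for Classification}
Labels are already tokens, and the softmax is a ratio of sums of exponentials. It remains to find polynomially many features whose span nearly contains these exponentials. We use the Nystr\"om method \citep{williams01}. The result concerns the exact softmax function.

\begin{theorem}\label{thm:class}
Under Assumption \ref{ass:class}, there is an algorithm that uses $\poly(k,d,m,n,e^B,1/\epsilon,1/\beta)$ tasks and time, and with probability $\ge1-\beta$ returns a polynomial-time estimator $\hat F_v$ of the class probabilities with
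\[
B_\pi(\hat F_v)-B_\pi(\hat f_v^{opt})\le\epsilon.
\]
\end{theorem}
\begin{proof}
Consider the sequential mixture whose context is $(x_1,\dots,x_{n+1})$ and whose tokens are the $N=n+1$ labels. A task has at least $2N$ examples, so it yields a pair. Put $M=2m^{3/2}e^{3B/2}$. We claim that for every $\zeta$ we can find, with probability $\ge1-\beta/2$, features for which the mixture is $(M,\zeta)$-rational. Their number is $\poly(k,m,n,e^B,1/\zeta,1/\beta)$.

Let $\Psi$ be a feature map of the kernel $e^{B\ip x{x'}}$ into a Hilbert space. On the unit ball, $|\Psi|^2\le e^B$. Draw $s_0$ inputs, and let $\mathsf P$ be the orthogonal projection onto the span of their images under $\Psi$. Let $\psi_0(x)$ be the coordinates of $\mathsf P\Psi(x)$ in an orthonormal basis of this span. They can be computed from kernel values. Put $E_{i,j}(x)=\ip{\psi_0(w_{i,j}/B)}{\psi_0(x)}$. Then
\[
e^{\ip{w_{i,j}}x}-E_{i,j}(x)=\ip v{\Psi(x)},\qquad\text{where }v=(\Id-\mathsf P)\Psi(w_{i,j}/B).
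\]
The empirical mean of $\Psi\otimes\Psi$ annihilates $v$. By Lemma \ref{lem:cheb}, with probability $\ge1-\beta/2$ this mean is within $e^B\sqrt{2/(s_0\beta)}$ of its expectation. In that case $\E\ip v{\Psi(x)}^2\le e^{2B}\sqrt{2/(s_0\beta)}$ for all $i,j$. Now apply Markov's inequality and a union bound. For polynomial $s_0$, all $kmN$ errors in a context are at most $\zeta/(4me^B)$, except on a set of contexts of probability $\zeta$.

Let $\psi(h_l)=e_{z_l}\otimes\psi_0(x_l)$, where $e_z$ is a standard basis vector of $\R^m$. There are vectors $a_i,b_i$ of norm at most $M$ with
\[
\ip{a_i}{\psi(h_l)}=2e^BE_{i,z_l}(x_l),\qquad\ip{b_i}{\psi(h_l)}=2e^B\sum_{j\in[m]}E_{i,j}(x_l).
\]
On good contexts $E_{i,j}\ge e^{-B}/2$, so $\ip{b_i}\psi\ge1$. The expression $\ip{b_i}\psi q_i-\ip{a_i}\psi$ would vanish if the $E_{i,j}$ were exact. It is therefore at most $2e^B(m+1)\zeta/(4me^B)\le\zeta$ in absolute value. This proves the claim.

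Let $\alpha=\epsilon/(12m)$. Since $M$ does not depend on $\zeta$, we can apply Theorem \ref{thm:main}(a) with $\delta=\alpha^2$ and failure probability $\beta/2$. Let $F$ and $\tilde F$ be the laws of the last token given $h_n$ under $P$ and $R$ respectively. Then $F$ is the Bayes optimal prediction at $x_{n+1}$. Extending $P_n$ by $\tilde F$ gives a law within $\delta$ of $R$, and hence within $2\delta$ of $P$. This means that $\E_P\TV(F,\tilde F)\le2\delta$.

At each validation input we output $\hat F_v=(1-\alpha)\tilde F+\alpha/m$. Every entry of $\hat F_v$ is at least $\alpha/m$, and the KL divergence is at most the $\chi^2$ divergence. So the excess risk is
\[
\E\,\mathrm{KL}(F\,\|\,\hat F_v)\le\frac m\alpha\E|F-\hat F_v|^2\le\frac{2m}\alpha\E\big(\TV(F,\tilde F)+\alpha\big)^2\le\frac{4m}\alpha(2\delta+\alpha^2)=\epsilon.\qedhere
\]
\end{proof}

\section{Hardness for Dependent Designs}\label{sec:hard}
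The sample bounds of \citet{goyal26} allow any joint law of $X$ and $X_v$. We show that polynomial running time is unlikely in that generality. In the sparse parity problem, there are $n$ unknown distinct indices $j_1,\dots,j_n\in[d_0]$. An example $(a,b)$ has $a$ uniform in $\{\pm1\}^{d_0}$. Its label $b$ equals $\chi(a)=\prod_la_{j_l}$ with probability $3/4$, and $-\chi(a)$ otherwise. For $n$ of order $\log d_0$, the best known algorithms take time $d_0^{\Omega(n)}$ \citep{valiant15}.

\begin{proposition}\label{prop:hard}
Suppose that Theorem \ref{thm:reg} holds for $\Sigma=0$ when $X$ and $X_v$ have the same law but may be dependent. Then in time $\poly(2^n,d_0)$ we can find, with probability $\ge0.9$, a randomized rule that predicts $\chi(a)$ with accuracy $0.97$.
\end{proposition}
\begin{proof}
Assume $n\ge2$. Let $d=nd_0$, $\gamma=n+4$ and $x_l=e_l\otimes a/\sqrt{d_0}$. One design has rows $x_1,\dots,x_{n-1},0$. The other has all its rows equal to $x_n$. A fair coin decides which is $X$ and which is $X_v$, so the two have the same law. The prior has $k=2^n$ atoms
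\[
\mu_\sigma=\gamma\sqrt{d_0}\sum_l\sigma_l\,e_l\otimes e_{j_l},\qquad\sigma\in\{\pm1\}^n,
\]
with weights $2^{-n}(1+\frac12\prod_l\sigma_l)$. So $B=\gamma\sqrt{nd_0}$.

We have $\ip{\mu_\sigma}{x_l}=\gamma u_l$, where $u_l=\sigma_la_{j_l}$. Given $a$, the vector $u$ has probabilities $2^{-n}(1+\frac12\chi(a)\prod_lu_l)$. This is also the law of a uniform sign vector with product $b$. So each parity example lets us simulate one task exactly.

Learn an estimator with $\epsilon=0.01$ and $\beta=0.1$. Condition on $X$ being the first design, so that the conditional excess risk is at most $0.02$. Every entry of the Bayes optimal prediction then equals
\[
f=\frac\gamma2\,\chi(a)\prod_{l<n}\tanh(\gamma y_l).
\]
With probability at least $1-ne^{-(n+3)^2/2}\ge0.99$, we have $|y_l|\ge1$ for all $l<n$, and then $|f|\ge\gamma/4>1$. By Jensen's and Markov's inequalities, the average of the $n$ learned predictions is within $1$ of $f$ with probability $\ge0.98$. When both events hold, the sign of this average times $\prod_{l<n}\operatorname{sign}(y_l)$ equals $\chi(a)$. Finally, $u_1,\dots,u_{n-1}$ are uniform given $a$. So the training outputs $y$ for a new point $a$ can be generated without its label.
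\end{proof}

\section{Discussion and Future Work}
We have shown that Bayes optimal few-shot prediction under multi-modal priors can be learned in polynomial time. The algorithms need no ERM oracle, no separation between modes, and no model of the input distribution. They rely on one feature of meta learning: each task supplies two independent designs. For regression, Proposition \ref{prop:hard} indicates that some assumption of this kind is necessary.

The results have limitations. The polynomials have large degree, and we make no claim about practical performance. The learner is improper, since it returns a predictor rather than a prior or a regularizer for LGD. Meta-training uses validation sets at least as large as the training sets. For regression, the modes must share a covariance that is known, or isotropic with unknown scale. For classification, the modes must be point masses, and the running time is polynomial only when $B$ is at most logarithmic in the other parameters.

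Three questions seem most important. Can the factor $e^{O(B)}$ for classification be made polynomial in $B$? Can the modes have different widths, or the general log-concave shapes considered by \citet{goyal26}? Finally, Algorithm \ref{alg:cgd} builds a deep network of products and linear maps, one layer at a time. It would be interesting to know whether end-to-end gradient training of such a network enjoys a similar guarantee.

\end{document}
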